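\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{\textbf{Continuous flows generate a Gibbs field exactly when\\ it has no first-order phase transition}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Flow matching represents a distribution by a velocity field, and it has been suggested that some targets force this field to be discontinuous, in the manner of a first-order phase transition. We turn the analogy into an equivalence for translation-equivariant flows on $\Z^D$, the infinite-volume form of convolutional models. A stationary Gibbs measure with compact spins can be generated from white noise by a continuous velocity field, with latent channels allowed, if and only if it is the only stationary Gibbs measure of its interaction. When phases coexist, every continuous field that can carry the noise to one phase can also carry it to all the others, whatever loss, coupling or probability path produced the field. When the phase is unique, no mixing assumption is needed. A nearest-neighbor field then generates it exactly, and the field can have any modulus of continuity that fails Osgood's condition. This covers critical points, spin spaces of arbitrary topology, and even targets that are not factors of an i.i.d.\ process. We also characterize all bounded stationary laws that continuous flows generate, by a condition that involves no dynamics.
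\end{abstract}

\section{Introduction}

In flow matching \cite{lipman}, one chooses a random path $x(t)$ from a Gaussian prior $p_0$ to a target $\mu$ and fits a velocity field to it by regression:
\begin{equation}\label{eq:fm}
\mathcal{L}_{\mathrm{FM}}=\E\,\big\|v(t,x(t))-\dot x(t)\big\|^2 .
\end{equation}
Samples are then produced by solving $\dot x=v(t,x)$. Neural networks are continuous functions, so it matters which targets a continuous $v$ can reach.

Sha \cite{sha} proposed that multimodal targets force a spatial discontinuity regardless of the loss, compared it to a first-order phase transition, and asked whether multimodal priors or higher-dimensional representations could remove it. The discontinuity asserted there for a two-component Gaussian mixture does not occur. The posterior weight of a component is a logistic function of an affine function of $x$, so the optimal field is analytic. Phase transitions, however, occur only in infinite systems, and there the proposal has an exact form: \textbf{a Gibbs target can be generated by a continuous, translation-equivariant velocity field if and only if it does not sit at a first-order phase transition.}

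\subsection{The Thermodynamic Challenge}

A convolutional velocity field applies one rule at every pixel, and the rule makes sense on the whole lattice $\Z^D$. Continuity in the product topology says that the velocity of a pixel is determined, to any given accuracy, by approximate values of finitely many pixels. The standard models for targets on a lattice are Gibbs measures.

Locality is known to break down along particular noising paths \cite{efhr,kr,hu}. This leaves open whether a better path, coupling or representation would avoid the breakdown. Theorem 2 shows that at phase coexistence none does.

The converse is the harder part. Uniqueness of the stationary phase gives no decay of correlations and no monotonicity. The closest earlier results, on finitary codings \cite{bs,spinka}, use such properties, and for finitary codings the converse is false (Section \ref{sec:examples}). We prove it for flows in two steps. Theorem 3 shows that continuous flows generate exactly the laws that have what we call a \emph{closed coding}. Theorem 4 constructs a closed coding for every unique phase.

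\subsection{Unique Trajectories vs.\ Unique Laws}

A field that is merely continuous may have several solutions from one seed. Two notions of correctness should therefore be kept apart.

\textbf{Unique trajectories:} almost every seed determines its sample. We will see that this notion leads exactly to finitary codings.

\textbf{Unique laws:} however the solutions are selected in a stationary way, the sample has law $\mu$. This is the notion used here. It is what uniqueness for the continuity equation provides in the usual justification of flow matching. It also guarantees that networks which approximate the field produce approximately the right law (Corollary 1).

\section{Theoretical Analysis}

\subsection{Problem Setup}

Fix $D\ge1$ and $k\ge d\ge1$. A state is a point of $\X=(\R^k)^{\Z^D}$. The map $\pi$ keeps the first $d$ channels at each site, and the remaining channels are latent. Products carry the product topology and laws carry the weak topology. The shifts are $(\sigma^jx)_i=x_{i+j}$. A law is \emph{stationary} if it is shift invariant, and a map is \emph{equivariant} if it commutes with shifts. Under the prior $p_0$ the $x_i$ are independent with law $\mathcal N(0,I_k)$.

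Let $Q_n=\{0,\dots,n-1\}^D$. The \emph{empirical measures} of $x$ are $n^{-D}\sum_{j\in Q_n}\delta_{\sigma^jx}$. Any limit of such measures as $n\to\infty$ is stationary, even if $x$ varies with $n$. A function $h$ is \emph{local} if it depends only on the sites in a finite window $W\ni0$. We then write
\[
[h]_n(x)=n^{-D}\sum_{j:\ j+W\subset Q_n}h(\sigma^jx),
\]
which depends only on the restriction of $x$ to $Q_n$.

A \emph{continuous field} is a family $v_i(t,x)=f(t,\sigma^ix)$, where $f:[0,1]\times\X\to\R^k$ is continuous and, for some constant $M$,
\begin{equation}\label{eq:growth}
\langle x_0,f(t,x)\rangle\le M(1+|x_0|^2).
\end{equation}
This condition prevents escape to infinity, and it holds for all bounded fields. A \emph{solution} is a path in $C([0,1],\R^k)^{\Z^D}$ with $\dot x_i=v_i(t,x)$ for all $i$. Its \emph{seed} is $x(0)$ and its \emph{sample} is $\pi x(1)$.

\head{Definition (Generation).} A \emph{stationary solution} is a stationary law on solutions under which the seed has law $p_0$. Its \emph{output} is the law of the sample. The field \emph{generates} $\mu$ if every stationary solution has output $\mu$.

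\medskip
We make no assumption about how the field was obtained. Conversely, a field has zero loss \eqref{eq:fm} per site for the interpolant given by any of its stationary solutions. The fields constructed below are therefore optimal flow matching fields for suitable interpolants.

\head{Lemma 1 (Compactness).} \emph{Let $v$ be a continuous field.}
\begin{enumerate}
\item[(a)] \emph{Every seed starts a solution. The solutions with seeds in a given compact set form a compact set.}
\item[(b)] \emph{Let continuous fields $v^n$ satisfy \eqref{eq:growth} with a common $M$, and let $f^n\to f$ uniformly on compact sets. Let $P_n$ be laws on solutions of $v^n$ whose seed marginals converge. Then a subsequence of $P_n$ converges to a law on solutions of $v$.}
\item[(c)] \emph{The outputs of the stationary solutions form a nonempty compact convex set.}
\end{enumerate}

\begin{proof}
By Gronwall's inequality, $1+|x_i(t)|^2\le e^{2M}(1+|x_i(0)|^2)$. Solutions with seeds in a compact set therefore stay in a fixed product of closed balls. On this compact set each $v_i$ is bounded and uniformly continuous. The Arzel\`a--Ascoli theorem and a diagonal argument give relative compactness, and the integral form of the equation passes to the limit. For existence, freeze the sites outside a finite box, apply Peano's theorem, and let the box grow, using the same bounds. This proves (a).

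In (b) these bounds are uniform in $n$, so $(P_n)$ is tight. The function
\[
\min\Big\{1,\ \sup_t\Big|x_i(t)-x_i(0)-\int_0^tv_i(s,x(s))\,ds\Big|\Big\}
\]
is continuous on path space, and its $P_n$-expectation tends to $0$. It therefore vanishes almost surely under any limit law.

For (c), take a seed whose empirical measures converge to $p_0$, and a solution from it. By (b), the empirical measures of this solution have a limit point, which is a stationary solution. Convexity is clear, and compactness follows from (b).
\end{proof}

\subsection{Gibbs Targets}

Let $S\subset[-1,1]^d$ be compact, and let $\lambda$ be a probability measure on $S$. The set $S$ may be finite, a sphere, a matrix group, or anything else. An \emph{interaction} is a family of continuous functions $\Phi_A$ of $y_A\in S^A$, indexed by finite nonempty $A\subset\Z^D$, such that $\Phi_{A+j}=\Phi_A\circ\sigma^j$ and
\begin{equation}\label{eq:norm}
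\|\Phi\|=\sum_{A\ni0}|A|\,\|\Phi_A\|_\infty<\infty .
\end{equation}
This includes all finite-range interactions and all absolutely summable pair interactions.

A law on $S^{\Z^D}$ is \emph{Gibbs} if, for every finite $\Lambda$, the conditional law of $y_\Lambda$ given the other spins is proportional to $\exp(-\sum_{A\cap\Lambda\ne\emptyset}\Phi_A)\,\lambda^{\Lambda}$. A \emph{phase} is a stationary Gibbs measure, not necessarily ergodic. Let $\mu_n$ be the probability measure on $S^{Q_n}$ proportional to $\exp(-\sum_{A\subset Q_n}\Phi_A)\,\lambda^{Q_n}$. We use two standard facts \cite[Chapters 14--16]{georgii}.
\begin{enumerate}
\item[(G1)] The phases form a nonempty compact convex set, which is a face of the set of stationary laws. In particular its extreme points are ergodic.
\item[(G2)] For continuous local $h$, the pressure $P_h(s)=\lim_n n^{-D}\log\int e^{sn^D[h]_n}\,d\mu_n$ exists. There is exactly one phase $\mu$ if and only if every $P_h$ is differentiable at $0$, and then $P_h'(0)=\mu(h)$.
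\end{enumerate}
Failure of this differentiability is what is meant by a \emph{first-order phase transition}.

Say that $A$ \emph{crosses} a box if it meets both the box and its complement. Let $b_n$ be the sum of $\|\Phi_A\|_\infty$ over the sets crossing $Q_n$. By summability, $b_n=o(n^D)$. Every conditional law on $Q_n$ has density between $e^{-2b_n}$ and $e^{2b_n}$ with respect to $\mu_n$. Hence any two phases $\mu,\nu$ satisfy
\begin{equation}\label{eq:compare}
\mu(F)\ge e^{-o(n^D)}\,\nu(F)\qquad\text{uniformly over events $F$ that depend only on $Q_n$.}
\end{equation}

Fix a continuous, increasing, concave function $\omega$ with $\omega(0)=0$ that fails Osgood's condition:
\begin{equation}\label{eq:osgood}
\Omega(a)=\int_0^a\frac{dr}{\omega(r)}<\infty .
\end{equation}
Examples near $0$ are $r^\alpha$ with $0<\alpha<1$, and $r\log^{1+\epsilon}(1/r)$. Call a continuous field \emph{$\omega$-regular} if it has the following form. For $t\le1/3$, each scalar channel follows $\dot u=-\beta(t)u^3$ with $\beta\ge0$, which only serves to bring in the Gaussian tails. For $t\ge1/3$, the function $f(t,\cdot)$ depends only on the origin and its $2D$ neighbors, and
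\[
|f(t,x)|\le C_0,\qquad |f(t,x)-f(t,x')|\le C_0\,\omega\Big(\max_{|j|_1\le1}|x_j-x'_j|\Big)
\]
with $C_0$ independent of $t$.

\head{Theorem 1 (Continuity and First-Order Transitions).} \emph{Let $\mu$ be a phase of an interaction $\Phi$. The following are equivalent.}
\begin{enumerate}
\item[(i)] \emph{$\mu$ is the only phase of $\Phi$.}
\item[(ii)] \emph{For some $k$, a continuous field generates $\mu$.}
\item[(iii)] \emph{For $k=2d+5$, an $\omega$-regular field generates $\mu$.}
\end{enumerate}

\begin{proof}
Clearly (iii) implies (ii). Lemma 1(c) and Theorem 2 below show that (ii) implies (i). Theorems 4 and 3 below show that (i) implies (iii).
\end{proof}

\head{Remark (Sharpness of the Modulus).} Suppose instead that $\int_0^1dr/\omega=\infty$. Osgood's argument, applied to $\sup_i|x_i(t)-x_i'(t)|$, shows that an $\omega$-regular field has one solution per seed. By Lemma 1(a) the sample is then a continuous function of the seed, so its law has connected support. Thus (iii) fails for every such $\omega$, already for independent fair spins $\pm1$.

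\subsection{The Coexistence Case}

\head{Theorem 2 (A Continuous Field Cannot Select a Phase).} \emph{Let $\mu$ be the output of some stationary solution of a continuous field. Then every ergodic stationary law $\nu$ on $(\R^d)^{\Z^D}$ satisfying \eqref{eq:compare} is also an output of that field. In particular, if one phase of $\Phi$ is an output, then every phase of $\Phi$ is.}

\begin{proof}
Fix $\epsilon>0$, finitely many bounded continuous local functions $g$ of the seed, and finitely many such functions $h$ of the sample. Let $F_n$ be the event that $|[h]_n-\nu(h)|\le\epsilon$ for all these $h$. By the ergodic theorem $\nu(F_n)\to1$, so $\mu(F_n)\ge e^{-o(n^D)}$.

Changing the seed at one site changes $[g]_n$ by $O(n^{-D})$. By McDiarmid's inequality there is $c>0$ such that, for large $n$,
\[
p_0\big(|[g]_n-p_0(g)|>\epsilon\text{ for some }g\big)\le e^{-cn^D}<\mu(F_n).
\]
The given stationary solution couples $p_0$ with $\mu$. Hence there is a solution whose sample lies in $F_n$ and whose seed satisfies $|[g]_n-p_0(g)|\le\epsilon$ for all our $g$.

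Let $\epsilon\to0$, and let the two lists exhaust countable convergence-determining families. We obtain solutions $x^m$ and sizes $n_m\to\infty$ such that the empirical measures over $Q_{n_m}$ of the seeds tend to $p_0$, and those of the samples tend to $\nu$. By Lemma 1(b), the empirical measures of the paths $x^m$ have a limit point. It is a stationary solution with output $\nu$.

For the last claim, all extreme phases are outputs by (G1) and \eqref{eq:compare}. Lemma 1(c) and the Krein--Milman theorem give the remaining phases.
\end{proof}

\head{Remark (Intermediate Times).} Let $\mu\neq\nu$ be phases, with $\nu$ ergodic. Replace $y$ by $ty+(1-t)z$, where $z$ is independent white noise and $0<t<1$. The two laws remain distinct, the second remains ergodic, and \eqref{eq:compare} is preserved. So no field that is continuous on $[0,t]$ generates the time-$t$ marginal of the standard path. The obstruction is therefore present well before the usual singularity at $t=1$.

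\subsection{Closed Codings}

Let $C\subset[0,1]$ be the middle-thirds Cantor set with its natural measure, and let $\kappa$ be the product measure on $\Xi=C^{\Z^D}$. Each site of $\xi\in\Xi$ thus carries a sequence of independent fair digits. Let $\Y=([-1,1]^d)^{\Z^D}$.

\head{Definition (Closed Coding).} A \emph{closed coding} of a stationary law $\mu$ on $\Y$ is a closed shift-invariant set $R\subset\Xi\times\Y$ that projects onto $\Xi$, such that every stationary law on $R$ with first marginal $\kappa$ has second marginal $\mu$.

\head{Theorem 3 (What Continuous Flows Generate).} \emph{For a stationary law $\mu$ on $\Y$, the following are equivalent.}
\begin{enumerate}
\item[(a)] \emph{For some $k$, a continuous field generates $\mu$.}
\item[(b)] \emph{$\mu$ has a closed coding.}
\item[(c)] \emph{For $k=2d+5$, an $\omega$-regular field generates $\mu$.}
\end{enumerate}

The field in (c) runs infinitely many computations in the order $\dots,3,2,1$. There is no first computation, and we cannot control what a solution feeds into the early ones. Each computation must therefore check its input and repair it.

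We use two standard tools. The first is that every probability measure on a Polish space is the image of the Cantor measure under a Borel map that is continuous at almost every point. This is Skorokhod's construction: match nested countable partitions of vanishing mesh with nested intervals of the same masses, and compose with the Cantor function.

The second is a tiling. For every $L$ and $\delta>0$ there is a clopen set $T\subset\Xi$ such that $L^D\kappa(T)\ge1-\delta$ and, for every $\xi$, the \emph{tiles} $j+Q_L$ with $\sigma^j\xi\in T$ are disjoint. Indeed, Rokhlin's lemma for free $\Z^D$-actions \cite{conze,kw} gives a Borel set whose shifts by $Q_L$ are disjoint and cover measure more than $1-\delta/2$. Approximate it by a clopen set $T_1$, and remove from $T_1$ all $\sigma^jT_1$ with $0\neq j\in Q_L-Q_L$.

For any stationary process that includes $\xi\sim\kappa$, and any measurable function $g$ of it with $|g|\le1$, stationarity gives $\E[g\,\mathbf 1_{\{0\text{ lies in a tile}\}}]=\E[\mathbf 1_T\sum_{j\in Q_L}g\circ\sigma^j]$. Consequently
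\begin{equation}\label{eq:tile}
\Big|\,\E g-\E\Big[L^{-D}\sum_{j\in Q_L}g\circ\sigma^j\ \Big|\ \xi\in T\Big]\Big|\le2\delta .
\end{equation}

Call a function of $(\xi,y)$ \emph{piecewise affine} if it is a finite maximum of finite minima of affine local functions. This class is closed under linear combinations, maxima and minima, and hence under the median $\med$ of three functions. It contains every locally constant function on $\Xi$, because each digit is the restriction to $C$ of a continuous piecewise affine function. A \emph{layer} is an equivariant self-map $\Psi(\xi,y)=(\xi,y')$ of $\Xi\times\Y$ for which the components of $y'_0$ are piecewise affine.

\head{Lemma 2 (Continuous Repair).} \emph{Let $R\subset\Xi\times\Y$ be a closed invariant set that projects onto $\Xi$. Let $V$ be an open neighborhood of $R$, and let $\delta>0$. There is a layer $\Psi$ that fixes every point of $R$ and satisfies $P(\Psi\in V)\ge1-\delta$ for every stationary law $P$ on $\Xi\times\Y$ with first marginal $\kappa$.}

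\begin{proof}
By compactness there are $r$ and $\epsilon>0$ such that $V$ contains every point that is within $\epsilon$ of a point of $R$ on the window $W=\{-r,\dots,r\}^D$. All distances between patterns are in the supremum norm. Let $Q=Q_L$ with $L$ large, and let $R_Q$ be the set of restrictions to $Q$ of points of $R$.

Partition $C^Q$ into finitely many clopen sets of diameter less than $\epsilon$, and choose a point of $R_Q$ above each. This gives a locally constant map $\xi_Q\mapsto\hat y$ such that $(\xi_Q,\hat y)$ is always within $\epsilon$ of $R_Q$. Next take a finite $\epsilon/3$-net $F\subset R_Q$, and put
\[
e=\med\big(0,\ 3\dist((\xi_Q,y_Q),F)/\epsilon-1,\ 1\big).
\]
Then $e=0$ on $R_Q$, and $e<1$ implies that $(\xi_Q,y_Q)$ is within $\epsilon$ of $R_Q$.

As $e$ grows, we overwrite $y$ by $\hat y$ one site at a time. Let $\ell(j)\in\{0,\dots,|Q|-1\}$ be the lexicographic rank of $j\in Q$. Set, componentwise,
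\[
\theta_j=\med\big(0,\ |Q|e-\ell(j),\ 1\big),\qquad y'_j=\med\big(y_j-2\theta_j,\ \hat y_j,\ y_j+2\theta_j\big).
\]
Thus $y_j'$ lies between $y_j$ and $\hat y_j$. It equals $y_j$ if $\theta_j=0$, and $\hat y_j$ if $\theta_j=1$.

Take a tiling with parameters $L$ and $\delta/4$. Let $\Psi$ apply this rule in each tile and change nothing elsewhere. It fixes every point of $R$. To see that it is a layer, let $\chi_j$ indicate that $Q-j$ is a tile, and let $\psi_j$ be the value that the rule on $Q-j$ assigns to the origin. Then $y_0'=y_0+\sum_{j\in Q}\med(-2\chi_j,\psi_j-y_0,2\chi_j)$, which is piecewise affine.

Consider one tile. If $e=1$, the new pattern is $\hat y$. If $e<1$, both $(\xi_Q,y_Q)$ and $(\xi_Q,\hat y)$ are within $\epsilon$ of $R_Q$. In that case the new pattern equals $\hat y$ on one side of some hyperplane $\{j_1=\text{const}\}$ and equals $y$ on the other side. In both cases $\sigma^j\Psi(\xi,y)\in V$ whenever $j+W$ lies in the tile and misses one hyperplane. This excludes at most a fraction $(2Dr+2r+1)/L$ of the tile, which is below $\delta/2$ for large $L$. Now apply \eqref{eq:tile} to the indicator of $\{\Psi\notin V\}$.
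\end{proof}

\head{Lemma 3 (Infinitely Many Layers in One Flow).} \emph{Let $\Psi_1,\Psi_2,\dots$ be layers and $k=2d+5$. There are an $\omega$-regular field and a sitewise Borel map $z\mapsto\xi(z)$, sending $p_0$ to $\kappa$, with the following property. For $p_0$-almost every $z$ and every solution $x$ with seed $z$, there are $y^0,y^1,\ldots\in\Y$, given by equivariant Borel functions of $x$, such that}
\begin{equation}\label{eq:chain}
y^0=\pi x(1),\qquad(\xi(z),y^{n-1})=\Psi_n(\xi(z),y^n)\quad(n\ge1).
\end{equation}

\begin{proof}
\emph{Step 1: two kinds of moves.} For a function $g$ of finitely many real variables, let
\[
\|g\|_\omega=\sup|g|+\sup_{u\ne u'}\frac{|g(u)-g(u')|}{\omega(|u-u'|_\infty)}.
\]
By concavity, $r/\omega(r)$ is nondecreasing. So if $|g|\le a$ and $g$ is $\Lambda$-Lipschitz, then
\begin{equation}\label{eq:interp}
\|g\|_\omega\le a+\frac{2a}{\omega(2a/\Lambda)} .
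\end{equation}
A \emph{move} is a jointly continuous nearest-neighbor velocity $g(s,\cdot)$, $0<s<1$, applied to one channel at all sites while the other channels rest. We require $\|g(s,\cdot)\|_\omega\le h(s)$ for a positive, continuous, integrable $h$, and call $\int_0^1h$ the \emph{cost}. The cost bounds the displacement of every coordinate.

\emph{Monotone moves.} Let $\varphi:\R\to\R$ be nondecreasing with $|\varphi(u)-u|\le a$, and complete its graph by filling in the jumps. For $0<s<1$, each real number equals $(1-s)u+su'$ for exactly one point $(u,u')$ of the completed graph, and this point depends continuously on $s$ and on the number. Define
\[
g\big(s,(1-s)u+su'\big)=u'-u .
\]
Increments of $u$ and $u'$ along the graph have the same sign, so $g(s,\cdot)$ is Lipschitz with constant $1/\min(s,1-s)$. The only solutions are therefore the segments $s\mapsto(1-s)u+su'$, and the move takes $u$ to $\varphi(u)$ whenever $\varphi$ is continuous at $u$. Integrating \eqref{eq:interp} gives the cost $a+2\Omega(a)$, which tends to $0$ with $a$. A special case is \emph{erasure}, where $\varphi$ vanishes on $[-a,a]$ and has slope one elsewhere.

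\emph{Writing moves.} Let $g$ be independent of $s$ and depend only on the resting channels, with $|g|\le a$ and Lipschitz constant $\Lambda$. Every solution simply adds $g$ to the moving channel. Since $r/\omega(r)\le\Omega(r)$, the cost \eqref{eq:interp} tends to $0$ as $a\to0$ with $\Lambda$ fixed.

\emph{Step 2: programs.} One channel will hold $\xi$. The other $2d+4$ are \emph{registers}: $d$ inputs (the channels kept by $\pi$), $d$ results, a probe, a sum, a minimum and a spare. An \emph{instruction} overwrites one register, at all sites, by a Lipschitz function of the other channels at the site and its neighbors. An update that involves the register's own values takes two instructions, by way of the spare.

Each layer is computed by a finite program. First clip the inputs to $[-1,1]$. To evaluate an affine local function, treat its variables one at a time: copy the relevant channel to the probe, shift the probe one lattice step at a time, and add a multiple of it to the sum. Keep a running minimum of such sums, and a running maximum of such minima in a result register. Finally copy the results to the inputs. If all registers start in $[-2,2]$, all their values stay in some interval $[-B,B]$ that depends only on the layer. We truncate the instruction functions at $\pm B$.

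To run the program \emph{at scale} $\rho\in(0,1]$, store each register value multiplied by $\rho$. An instruction with function $G$ becomes an erasure of $[-B\rho,B\rho]$, followed by a writing move with velocity $\rho\,G(\xi,\text{registers}/\rho)$. This velocity is bounded by $B\rho$, and its Lipschitz constant is at most that of $G$. The total cost of the program therefore tends to $0$ with $\rho$.

\emph{Step 3: stages.} Put $\rho_0=1$. Choose $0<\rho_n\le\rho_{n-1}/4$ so small that $\Omega(\rho_n)\le2^{-n}$ and the program for $\Psi_n$ at scale $\rho_n$ costs at most $\rho_{n-1}/4$. \emph{Stage $n$} runs this program and then rescales each input by a monotone move. For this move $\varphi(u)=u\rho_{n-1}/\rho_n$ on $[-\rho_n,\rho_n]$, and $\varphi$ has slope one elsewhere. Each rescaling displaces its channel by at most $\rho_{n-1}$ and costs at most $\rho_{n-1}+2\Omega(\rho_{n-1})$. So the stages have finite total cost. From any state, stage $n$ displaces each register by at most $\frac54\rho_{n-1}$.

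\emph{Step 4: timing.} A move of cost $c$ can be run on any interval of length $\tau$. Let $b$ be the tent function on that interval with integral $1$, and define $s(t)$ by $\int_0^{s(t)}h=c\int_{-\infty}^tb$. The velocity $s'(t)g(s(t),\cdot)$ has the same trajectories as the move. Its norm is at most $c\,b(t)\le2c/\tau$, so it extends continuously by zero to both endpoints.

On $[0,1/3]$ use $\dot u=-\beta(t)u^3$, where $\beta\ge0$ is continuous, vanishes at the endpoints and has integral $1/2$. This maps $u$ to $u/\sqrt{1+u^2}\in(-1,1)$.

On $[1/3,2/3]$ erase all registers. Also apply to the remaining channel the monotone rearrangement of its law onto the Cantor measure, extended with slope one outside $(-1,1)$. This map has countably many jumps, and almost surely no site lies at one of them. It defines $\xi(z)$.

On $(2/3,1]$ run the stages in the order $\dots,3,2,1$. List their moves from last to first, with costs $c_1,c_2,\dots$. Since $\sum c_m<\infty$, we can choose durations with $\sum\tau_m=1/3$ and $c_m/\tau_m\to0$. Then $\|f(t,\cdot)\|_\omega$ is bounded for $t\ge1/3$ and tends to $0$ as $t\downarrow2/3$. The field is thus jointly continuous, satisfies \eqref{eq:growth}, and is $\omega$-regular.

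\emph{Step 5: all solutions.} For almost every seed $z$ and any solution from it, the registers vanish at time $2/3$, and the remaining channel equals $\xi(z)$ from then on. At the start of stage $n$, every register has absolute value at most
\[
\sum_{m>n}\tfrac54\rho_{m-1}\le\tfrac53\rho_n<2\rho_n .
\]
So the program of stage $n$ runs correctly. Let $y^n$ be the inputs at the start of that stage, divided by $\rho_n$ and clipped to $[-1,1]$. At the end of the stage, the inputs hold $\rho_{n-1}$ times the second component of $\Psi_n(\xi(z),y^n)$. This is \eqref{eq:chain}.
\end{proof}

\begin{proof}[Proof of Theorem 3]
Clearly (c) implies (a).

\emph{(b) implies (c).} Let $R$ be a closed coding, and fix a metric on $\Xi\times\Y$. Suppose that layers $\Psi_1,\dots,\Psi_{n-1}$ fixing $R$ pointwise have been chosen. Then
\[
V_n=(\Psi_1\circ\dots\circ\Psi_{n-1})^{-1}\{\dist(\cdot,R)<1/n\}
\]
is an open neighborhood of $R$. Choose $\Psi_n$ by Lemma 2 with $V=V_n$ and $\delta=1/n$, and take the field of Lemma 3.

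Under any stationary solution, $(\xi,y^n)$ is stationary with first marginal $\kappa$. Hence $(\xi,y^{n-1})\in V_n$ with probability at least $1-1/n$. On this event \eqref{eq:chain} gives $\dist((\xi,y^0),R)<1/n$. As $n$ is arbitrary and $R$ is closed, $(\xi,y^0)\in R$ almost surely. So the sample $y^0$ has law $\mu$.

\emph{(a) implies (b).} Let $q:C\to\R^k$ be almost everywhere continuous and send the Cantor measure to $\mathcal N(0,I_k)$, and apply it sitewise. Let $R^\circ$ consist of the pairs $(\xi,y)\in\Xi\times\Y$ such that some solution has seed $q(\xi)$ and sample $y$. Let $R$ be its closure.

The set of seeds that admit a sample in $\Y$ is closed by Lemma 1(a), and has full measure by Lemma 1(c). It is therefore all of $\X$, and $R$ projects onto $\Xi$. Again by Lemma 1(a), the sets $R$ and $R^\circ$ have the same fiber over each continuity point of $q$, and hence over $\kappa$-almost every $\xi$.

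Let $P$ be a stationary law on $R$ with first marginal $\kappa$. Since $\kappa$ is ergodic, almost all ergodic components of $P$ have first marginal $\kappa$, and we may assume that $P$ is ergodic. For $P$-almost every $(\xi,y)$, the empirical measures of $q(\xi)$ tend to $p_0$, those of $y$ tend to the second marginal of $P$, and some solution has seed $q(\xi)$ and sample $y$. By Lemma 1(b), the empirical measures of this solution have a limit point, which is a stationary solution. Its output is the second marginal of $P$, which must therefore be $\mu$.
\end{proof}

\head{Remark (Unique Samples and Finitary Codings).} A closed coding whose fibers are almost surely singletons amounts to an equivariant map that is continuous on a set of full measure, that is, a finitary coding. If a field generates $\mu$ and almost every seed has only one sample, the set $R$ just constructed is of this kind.

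Conversely, given such an $R$, let $\Psi_n$ clip each component of $y_0$ to the smallest interval that contains the values allowed by $R$, given the first $n$ digits of $\xi$ on $\{-n,\dots,n\}^D$. These intervals decrease in $n$, so in \eqref{eq:chain} the sample lies in all of them. By compactness they almost surely shrink to a point. Thus continuous flows with unique samples generate exactly the finitary factors of $\kappa$.

\subsection{The Single-Phase Case}

\head{Theorem 4 (Unique Phases Have Closed Codings).} \emph{If $\mu$ is the only phase of $\Phi$, then $\mu$ has a closed coding.}

\medskip
We compose infinitely many random maps that preserve $\mu$. Their input is arbitrary and may depend on all of the noise, including the noise used later. To neutralize this dependence, each map chooses its output on a tile from a short list that is drawn in advance.

We need one large deviation bound. For every continuous local function $g$ on $\Xi\times S^{\Z^D}$ and every $\epsilon>0$, there is $c>0$ such that, for large $L$,
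\begin{equation}\label{eq:ld}
(\kappa\otimes\mu_L)\big(|[g]_L-(\kappa\otimes\mu)(g)|>\epsilon\big)\le e^{-cL^D}.
\end{equation}
To see this, put $h(y)=\int g(\xi,y)\,d\kappa(\xi)$. For fixed $y$, McDiarmid's inequality bounds the probability of $|[g]_L-[h]_L|>\epsilon/2$ by an exponential of this form. By (G2), $P_h(\pm s)<\pm s\mu(h)+s\epsilon/4$ for small $s>0$. Chernoff's bound then does the same for $|[h]_L-\mu(h)|>\epsilon/2$. This is the only place where uniqueness of the phase is used.

Splitting the digits into infinite subsequences identifies $(\Xi,\kappa)$ with any finite or countable power of itself, by an equivariant homeomorphism. We call the factors \emph{streams}.

\head{Lemma 4 (Resampling from Short Lists).} \emph{Suppose that $\mu$ is the only phase, and let $\mathcal U$ be a neighborhood of $\kappa\otimes\mu$. There is an equivariant Borel map $K:\Xi\times S^{\Z^D}\to S^{\Z^D}$ with the following properties.}
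\begin{enumerate}
\item[(a)] \emph{$K$ is continuous at $(\kappa\otimes\mu)$-almost every point, and sends $\kappa\otimes\mu$ to $\mu$.}
\item[(b)] \emph{Let $G$ be the closure of the set of all pairs $(\eta,K(\eta,y))$. If $(\xi,\eta,w)$ is stationary, $(\xi,\eta)$ has law $\kappa\otimes\kappa$, and $(\eta,w)\in G$ almost surely, then the law of $(\xi,w)$ lies in $\mathcal U$.}
\end{enumerate}

\begin{proof}
Choose $\epsilon>0$ and finitely many continuous local test functions $g$ with $|g|\le1$, such that a law lies in $\mathcal U$ once it integrates each $g$ to within $4\epsilon$ of $(\kappa\otimes\mu)(g)$. Let $L$ be large, and use one stream of $\eta$ for a tiling with parameters $L$ and $\delta=\epsilon$.

\emph{Step 1: the data of a tile.} Each tile $Q$ receives the following independent variables: a uniform time $\tau\in[0,1]$; proposals $\zeta^1,\zeta^2,\ldots\in S^Q$ with law $\mu_L$; and uniform variables $U_{m,A}\in[0,1]$ for $m\ge1$ and $A$ crossing $Q$. Put
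\[
\mathcal A_m=\{A:\ U_{m,A}>e^{-2\|\Phi_A\|_\infty}\},\qquad N=\min\{m:\mathcal A_m=\emptyset\}.
\]
Each $\mathcal A_m$ is almost surely finite. The variable $N$ is geometric with mean $e^{2b_L}$ and is independent of the proposals.

We record the families $\mathcal A_m$ as part of the data, as points of a countable \emph{discrete} space. The data then take values in a Polish space. We realize them as an almost everywhere continuous function of a second stream of $\eta$ at the corner of the tile. In particular, each $\mathcal A_m$ is constant near almost every $\eta$.

\emph{Step 2: updating a tile.} Given the current configuration $y$, replace $y_Q$ by the first proposal $\zeta^m$ such that
\begin{equation}\label{eq:accept}
U_{m,A}\le\exp\big(-\Phi_A(\zeta^m,y_{Q^c})-\|\Phi_A\|_\infty\big)\qquad\text{for all }A\in\mathcal A_m .
\end{equation}
For crossing sets outside $\mathcal A_m$ the inequality holds automatically. A proposal $\zeta$ is therefore accepted with probability proportional to $\exp(-\sum_{A\text{ crosses }Q}\Phi_A(\zeta,y_{Q^c}))$. So the update samples the Gibbs conditional law on $Q$, and preserves $\mu$. Whatever $y$ is, the result is one of $\zeta^1,\dots,\zeta^N$.

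The update reads only sites of the sets in $\mathcal A_1,\dots,\mathcal A_N$. By Wald's identity and \eqref{eq:norm}, the expected number of these sites is at most $a=2e^{2b_L}L^D\|\Phi\|<\infty$.

\emph{Step 3: updating all tiles.} Call another tile a \emph{parent} of $Q$ if it contains one of these sites and its time is at most that of $Q$. Almost surely all times are distinct. Given the tiling, the expected number of chains of $r$ successive parents starting from $Q$ is at most $a^r/(r+1)!$. So almost surely every tile has finitely many ancestors.

Define $K(\eta,y)$ on $Q$ by starting from $y$ and updating the ancestors of $Q$, and then $Q$, in the order of their times. Keep $y$ on untiled sites. Keep $y$ also on any tile for which this procedure is undefined, because it involves infinitely many tiles, equal times, or $N=\infty$. This gives an equivariant Borel map.

Updating all tiles inside a finite box in the order of their times preserves $\mu$. The result agrees with $K$ on $Q$ once the box contains $Q$ and its ancestors. Hence $K$ sends $\kappa\otimes\mu$ to $\mu$.

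Near almost every $(\eta,y)$, the ancestors of a given tile, their order and their families $\mathcal A_1,\dots,\mathcal A_N$ are constant. Finitely many comparisons \eqref{eq:accept} are then made. Almost surely none is an equality, because in the finite-box updates $U_{m,A}$ is independent of its threshold. Their outcomes are thus locally constant, by induction along the order of the updates. This proves (a).

\emph{Step 4: every entry of the list is typical.} For almost every $\eta$, the data of all tiles are continuous at $\eta$, and the procedure for any given tile is defined on a neighborhood of $\eta$. For such $\eta$, if $(\eta,w)\in G$, then $w$ agrees on each tile with one of that tile's proposals $\zeta^1,\dots,\zeta^N$.

Condition on the event that $Q_L$ is a tile. This affects neither $\xi$ nor the data. By \eqref{eq:ld} and a union bound, the probability that
\[
|[g]_L(\xi,\zeta^m)-(\kappa\otimes\mu)(g)|>\epsilon\quad\text{for some }m\le N
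\]
is at most $\E N\cdot e^{-cL^D}=e^{2b_L-cL^D}$. Outside this event, $[g]_L(\xi,w)$ is within $\epsilon$ of $(\kappa\otimes\mu)(g)$, however $w$ was chosen. By \eqref{eq:tile},
\[
|\E g(\xi,w)-(\kappa\otimes\mu)(g)|\le3\epsilon+2e^{2b_L-cL^D}+O(1/L).
\]
Since $b_L=o(L^D)$, the right side is below $4\epsilon$ for all test functions once $L$ is large. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem 4]
Split $\xi$ into streams $\xi^1,\xi^2,\dots$. Write $\xi^{\ne n}$ for all streams except the $n$th, regarded as one point of $\Xi$. Fix a metric for the weak topology. Suppose that maps $K_1,\dots,K_{n-1}$ have been chosen by Lemma 4, and put
\[
F_n(\xi^{\ne n},w)=K_1\big(\xi^1,K_2(\xi^2,\dots K_{n-1}(\xi^{n-1},w)\dots)\big),
\]
with $F_1=w$. By Lemma 4(a) and independence of the streams, $F_n$ is continuous at $(\kappa\otimes\mu)$-almost every point and sends $\kappa\otimes\mu$ to $\mu$. Let $\Gamma_n$ be the closure of its graph.

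There is a neighborhood $\mathcal U_n$ of $\kappa\otimes\mu$ with this property: if a law on $\Gamma_n$ has its $(\xi^{\ne n},w)$-marginal in $\mathcal U_n$, then its last marginal is within $1/n$ of $\mu$. Otherwise, compactness would give a law on $\Gamma_n$ with $(\xi^{\ne n},w)$-marginal exactly $\kappa\otimes\mu$ and last marginal different from $\mu$. That is impossible, since $\Gamma_n$ coincides with the graph over continuity points. Choose $K_n$, with its set $G_n$, by Lemma 4 applied to $\mathcal U_n$.

Define compact invariant sets
\[
\widetilde R_n=\{(\xi,w,y):\ (\xi^n,w)\in G_n,\ (\xi^{\ne n},w,y)\in\Gamma_n\}.
\]
Let $R_n$ be the projection of $\widetilde R_n$ to the coordinates $(\xi,y)$, and let $R=\bigcap_nR_n$. For any $\xi$ and $w$, the point $(\xi,F_{n+1}(\xi^{\ne n+1},w))$ lies in $R_1\cap\dots\cap R_n$. By compactness, $R$ projects onto $\Xi$.

Let $P$ be a stationary law on $R$ with first marginal $\kappa$, and fix $n$. Lift $P$ to a law on $\widetilde R_n$, average the lift over the shifts in growing boxes, and pass to a limit point. This gives a stationary lift. By Lemma 4(b), the law of $(\xi^{\ne n},w)$ under this lift lies in $\mathcal U_n$. Hence the second marginal of $P$ is within $1/n$ of $\mu$. Since $n$ is arbitrary, it equals $\mu$.
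\end{proof}

\subsection{Implications for Neural Network Approximation}

\head{Corollary 1 (Stability or Phase Ambiguity).} \emph{Let $v^n\to v$ as in Lemma 1(b). Let $P_n$ be stationary laws on solutions of $v^n$ whose seed marginals tend to $p_0$.}
\begin{enumerate}
\item[(a)] \emph{If $v$ generates $\mu$, then the laws of the samples under $P_n$ converge to $\mu$.}
\item[(b)] \emph{If these laws converge to a phase of $\Phi$, then every phase of $\Phi$ is an output of $v$.}
\end{enumerate}

\begin{proof}
By Lemma 1(b), every subsequence of $P_n$ has a further subsequence that converges to a stationary solution of $v$. This gives (a), and together with Theorem 2 it gives (b).
\end{proof}

For a unique phase, there is thus one function of $t$ and $(2D+1)(2d+5)$ real variables whose approximation, in the sense of Lemma 1(b), suffices for convergence to the target. The receptive field does not have to grow, even at a critical point.

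The same function serves all large images. Run it on tori of growing side from independent Gaussian seeds, and apply (a) to the uniform measure on the translates of any solution, extended periodically. Almost surely, the empirical measures of the samples converge to $\mu$.

At coexistence, (b) is a literal form of mode averaging. If convergent networks learn the plus phase of the Ising model, their limit also has exact solutions that produce the minus phase, and every mixture of the two.

\section{Examples}\label{sec:examples}

\textbf{The Ising ferromagnet.} In zero field and $D\ge2$, the phase is unique exactly when the inverse temperature is at most the critical one; see \cite{ads} and the references there. A continuous flow therefore generates the critical model, and none generates a phase at any lower temperature.

For the standard path $x=ty+(1-t)z$, the discontinuity can be seen directly, by the mechanism of \cite{efhr,kr}. The posterior of $y$ is an Ising measure in the external field $tx_i/(1-t)^2$. Take $x$ nearly zero on a large box and very positive, or very negative, on its boundary. The posterior mean at the origin is then close to $m^*$ or to $-m^*$, where $m^*$ is the spontaneous magnetization. The optimal field thus oscillates by $2m^*/(1-t)$ at $x=0$, which is the form of jump proposed in \cite{sha}.

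\textbf{Critical planar Potts models.} On $\Z^2$ the critical phase is unique for $q\le4$ colors \cite{dst}, and phases coexist for $q>4$ \cite{dghmt}. Continuous flows generate the former, whose correlations decay like a power. They cannot generate the disordered phase for $q>4$, although its correlations decay exponentially. For the Ising and Potts examples, the same dividing line was known for finitary codings \cite{bs,spinka}.

\textbf{The planar antiferromagnet.} At low temperature and zero field, every Gibbs measure of the Ising antiferromagnet on $\Z^2$ is a mixture of two checkerboard states, by the Aizenman--Higuchi theorem \cite{aizenman,higuchi}. A unit shift exchanges the two states, so their even mixture is the only phase, and a continuous flow generates it. This law is not ergodic under even shifts. It is therefore not a factor of any i.i.d.\ process, finitary or otherwise. The target is bimodal, has totally disconnected support and has long-range order, yet it forces no discontinuity.

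\textbf{Manifold-valued spins.} The planar XY model has a unique phase at every temperature \cite{bfl}. So it is always generated by an $\omega$-regular field, including throughout the low-temperature regime of slowly decaying correlations.

\section{Discussion and Alternative Approaches}

\subsection{Proposed Remedies}

\textbf{Other losses and couplings:} Theorem 2 applies to every continuous field. It therefore covers optimal transport couplings and any change of objective.

\textbf{Higher-dimensional representations:} Latent channels, as in \cite{dupont,zhou}, do not help at coexistence, since $k$ is arbitrary in Theorem 2. In the absence of coexistence, $d+5$ of them are enough.

\textbf{Multimodal priors:} The proofs of Lemma 1 and Theorem 2 work for any i.i.d.\ prior. A finite mixture of distinct i.i.d.\ priors does no better. Condition a stationary solution on the invariant events that identify the components. If the overall output is a phase, then so is each conditional output, by (G1). At coexistence, Theorem 2 replaces one of them by a different phase, and this changes the overall output.

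\subsection{Related Work}

Cornish et al.\ \cite{cornish} showed that supports of different topology obstruct bi-Lipschitz flows, and Sha \cite{sha} raised the question of continuity studied here. Hu et al.\ \cite{hu} define phases of data through local denoisers, and derive approximate local reversibility from decay of conditional mutual information along a diffusion. Zhang and Gopalakrishnan \cite{zg} establish local recovery of Gibbs distributions from weak noise. Xi \cite{xi} relates quasi-locality of the score to extrapolation in system size. These results concern a given noising process. Theorem 1 quantifies over all continuous equivariant fields, and gives a condition that is both necessary and sufficient.

The closest mathematical work is that of van den Berg and Steif \cite{bs}. They proved that phase coexistence rules out finitary codings of Markov random fields, using the blowing-up property of Marton and Shields \cite{ms}. The comparison of volume-order and surface-order deviations in Theorem 2 is their idea, adapted to flows without uniqueness. Their sufficient conditions, and those of Spinka \cite{spinka}, require monotonicity or spatial mixing. We are not aware of an earlier use of closed codings, or of a coding theorem that assumes only uniqueness of the stationary phase.

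Several devices in our proofs have earlier sources. Composing random maps from the infinite past is the idea of Propp and Wilson \cite{pw}, although our maps need not coalesce. Reading a random finite set of sites is a standard technique in perfect simulation with infinite-range interactions \cite{ggl}. Repair on an infinite hierarchy of scales recalls G\'acs \cite{gacs}. Monotone moves are McCann's displacement interpolation \cite{mccann}, and the simulation of iterations by an ODE with alternating registers appears in Branicky \cite{branicky}. Cascades that accumulate at one time are familiar from examples of nonuniqueness in transport \cite{depauw}; for non-Osgood fields see Colombo and Kumar \cite{ck}.

\section{Conclusion}

For Gibbs targets with compact spins, coexistence of stationary phases is the only obstruction to generation by a continuous equivariant flow. The topology of the spin space, criticality and the breaking of translation symmetry create no further obstruction. At most they rule out Osgood regularity or uniqueness of trajectories.

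The theorem concerns existence. Our fields are built for the proof, and we give no bound on the size of the networks that approximate them. The negative result concerns exact generation by fields that are continuous on the closed time interval.

\subsection{Future Directions}

\textbf{Latent channels:} We do not know whether $k=d$ always suffices in Theorem 1.

\textbf{Rates:} The tile sizes in Lemma 4 are governed by the modulus of differentiability of the pressure. It would be useful to turn this into approximation rates at critical points.

\textbf{Wider classes of targets:} Theorem 2 needs only absolute summability of the interaction, while Theorem 4 uses \eqref{eq:norm}. The intermediate case remains open, as do hard constraints and unbounded spins.

\end{document}
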